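# Fundamental Limits of Partial Least Squares with an Incomplete Whitened Design

Claude

*Autonomous unpublished manuscript*

## Abstract

When entries of a whitened design are missing, zero-filled spectral partial least squares (PLS-SVD) cannot recover the design-side direction, however strong the signal. Gjølbye et al. (2026) proved this for that estimator. We determine when the ceiling belongs to the problem itself. For a Haar column-orthogonal design with sample-to-feature ratio $\alpha_x>1$ and retention $\rho_x$, we compute the best ceiling and the lowest recovery threshold over all estimators, and we approach both in polynomial time. The answers change at $\alpha_x(1-\rho_x)=1/2$. Up to this point, orthogonality lets an algorithm reconstruct the full-rank design with vanishing relative error, and missing design entries cost nothing. Beyond it, every estimator has a ceiling strictly below one, given by an explicit integral. The main step shows that, given the masked design, the planted direction and its slightly smoothed scores are jointly Gaussian up to a small relative entropy per sample.

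## 1 Introduction

Partial least squares looks for directions along which two views of the same samples covary. Gjølbye et al. (2026) studied it in the model $Y_\star=\theta(X_\star u_0)v_0^\top+Z$, with $X_\star^\top X_\star=NI$ and with entries of both views missing at random. They found that the squared overlap of zero-filled PLS-SVD with $u_0$ saturates as $\theta\to\infty$. Under equal leverage its limit is

$$\kappa_{\rm zf}=\frac{\alpha_x\rho_x}{\alpha_x\rho_x+1-\rho_x}<1 .$$

Their experiments show modest gains from imputation, and they make no optimality claim. This leaves open whether a stronger signal can compensate for missing design entries if the data are used optimally.

The answer depends on their choice to whiten before masking. Whitening imposes about $D_x^2/2$ equations on the design, and masking creates about $(1-\rho_x)ND_x$ unknowns. The counts agree at $\alpha_x(1-\rho_x)=1/2$. We prove that this is a sharp statistical and algorithmic boundary, and we solve the problem on both sides of it.

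- **Completion** (Theorem 3.1). We find the minimum mean squared error of the design. It vanishes exactly when $\alpha_x(1-\rho_x)\le1/2$.
- **Optimal ceiling** (Theorem 3.2). We find the largest overlap available to any estimator at high signal. It equals one under the same condition.
- **Optimal transition** (Theorem 3.3). We find the signal strength below which every estimator fails and above which an efficient one succeeds.

At $\alpha_x=2$ and $\rho_x=3/4$, zero-filling stops at $6/7$ while the optimal ceiling is $1$. The running example of Gjølbye et al. has $\alpha_x=\alpha_y=2$ and $(\rho_x,\rho_y)=(0.3,0.6)$. There our formulas give a ceiling of about $0.50$ and a threshold of about $1.07$, against their $0.46$ and $1.39$.

## 2 Related work

**Spectral PLS.** Gjølbye et al. (2026) is the closest work, and we use its conditional outlier theorem. Our subcritical bound ends with a truncated second-moment argument in the style of Perry et al. (2018). Our weighted spectral estimator follows the idea of Zhang and Mondelli (2024).

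**Completing orthogonal matrices.** Bernstein et al. (2018) and Li (2026) study which entries determine a unit-norm tight frame algebraically. Chandrasekaran et al. (2012) recover a $D\times D$ orthogonal matrix by convex optimization from about $3D^2/4$ Gaussian measurements. We use entries, reach the parameter count, and compute the risk below it.

**Matrix denoising and message passing.** Optimal denoisers for rotationally invariant rectangular matrices are due to Troiani et al. (2022) and Pourkamali and Macris (2024). Xu et al. (2025) treat matrix sensing. Our iteration has the divergence-free form of Ma and Ping (2017). Xue et al. (2018) applied this form to matrix completion and noted that the assumptions of their analysis fail for entry sampling. He et al. (2026) state a Gaussian equivalence conjecture for a related iteration. We prove the state evolution that we need. Deducing optimality from an area identity follows Méasson et al. (2008) and Deshpande and Montanari (2014). The limiting law in Lemma D.2 is the MANOVA law of random subframes (Haikin et al., 2017; Kunisky, 2023).

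## 3 Theory of optimal recovery with missing data

### 3.1 Problem setup

Write $D=D_x$. Let $U=X_\star/\sqrt N$ be Haar distributed on $\{U\in\mathbb R^{N\times D}:U^\top U=I\}$. Let $u_0\in\mathbb R^D$ and $v_0\in\mathbb R^{D_y}$ be uniform unit vectors, and put $b=Uu_0$. We observe

$$X=S_x\odot X_\star,\qquad Y=S_y\odot(\theta\sqrt N\,bv_0^\top+Z).$$

The entries of $Z$ are standard Gaussian. The mask entries are Bernoulli with means $\rho_x\in(0,1)$ and $\rho_y\in(0,1]$. All these ingredients are independent, and the parameters are known.

We let $N/D\to\alpha_x\in(1,\infty)$ and $N/D_y\to\alpha_y\in(0,\infty)$ at fixed $\theta$, and abbreviate $c=1/\alpha_x$, $\rho=\rho_x$ and $\lambda=\theta^2\rho_y$. An estimator is a unit vector $\hat u(X,Y)$, scored by $R_x^2=(\hat u^\top u_0)^2$. We define $R_y^2$ likewise. A procedure is **efficient** if it uses a bounded number of matrix products, entrywise operations and singular value decompositions.

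For $0<q<t$ put $\beta=2+t$ and

$$x(w)=(w-1)\Big(w-1-t+\frac qw\Big),\qquad \sigma(w)=\sqrt{\frac{4q}w-(w-\beta)^2},\qquad \ell=\frac2{1+t+\sqrt{(1+t)^2-4q}} .$$

On the interval between the two largest roots of $w(w-\beta)^2=4q$, define

$$d\mu=\frac{(w-1)\,x'(w)\,\sigma(w)}{2\pi q\,x(w)}\,dw,\qquad p=1-\frac{t-q}{w-1},\qquad g=\frac{\sqrt{x(w)}}{w-1}.$$

Then $\mu$ is a probability measure (Lemma B.1) and $g^2=p-q/w$. With $q=ct$, set

$$\phi(t)=(1-c)\ell+c\int\frac{d\mu}w,\qquad \kappa(t)=\int\frac{g^2}p\,d\mu,\qquad \omega(t)=\int p^2d\mu+q(t-q)\ell^2,$$

and let $\kappa(0)=\omega(0)=1$.

The function $\phi$ decreases strictly from $1-c/2$ to $0$ (Lemma B.3). The **effective noise level** $t_*$ is the solution of $\phi(t_*)=\rho_x$ when $\alpha_x(1-\rho_x)>1/2$, and is $0$ otherwise.

### 3.2 Completing the design

**Theorem 3.1 (Completion).** *We have*

$$\frac1{ND}\,\mathbb E\big\|X_\star-\mathbb E[X_\star\mid X]\big\|_F^2\longrightarrow\rho_xt_* .$$

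*For each $\delta>0$, an efficient procedure has limiting risk at most $\rho_xt_*+\delta$.*

### 3.3 The optimal ceiling

**Theorem 3.2 (High-signal limit).** *Let $\kappa_*=\kappa(t_*)$.*

1. *For every $\theta$ and every estimator, $\limsup_N\mathbb ER_x^2\le\kappa_*$.*
2. *For each $\delta>0$, an efficient estimator satisfies $\liminf_N\mathbb ER_x^2\ge\kappa_*-\delta$ for all large $\theta$.*

*Moreover, $\kappa_*=1$ if and only if $\alpha_x(1-\rho_x)\le1/2$.*

### 3.4 The optimal finite-signal transition

**Theorem 3.3 (Finite-signal transition).** *Let*

$$\theta_*=\rho_y^{-1/2}\big(\alpha_x\alpha_y\,\omega(t_*)\big)^{-1/4}.$$

1. *If $\theta<\theta_*$, then $R_x^2\to0$ in probability for every estimator.*
2. *If $\theta>\theta_*$, an efficient estimator has $R_x^2$ above a positive constant with probability tending to one.*
3. *If $\alpha_x(1-\rho_x)\le1/2$ and $\theta>\theta_*$, efficient estimators come arbitrarily close to the overlaps of PLS-SVD with an unmasked design,*

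$$R_x^2=\frac{\alpha_x\alpha_y\lambda^2-1}{\alpha_y\lambda(\alpha_x\lambda+1)},\qquad R_y^2=\frac{\alpha_x\alpha_y\lambda^2-1}{\alpha_x\lambda(\alpha_y\lambda+1)} .$$

Since $\omega(t)<1$ for $t>0$, design masking raises the optimal threshold exactly when it creates a ceiling.

### 3.5 Proof outline

Appendix B solves the problem of estimating $U$ in Gaussian noise of level $t$. The risk is $t\phi(t)$. Appendix C builds from $X$ a matrix whose joint moments with $U$ match those of this channel, at a level close to $t_*$.

Appendix D shows that the construction loses no information at the scale $N^2$. A single direction lives at the smaller scale $N$. To reach it, we reveal $U$ along $\epsilon D$ random directions and let $\epsilon\to0$. The entropy per direction turns out to equal that of an explicit Gaussian law. This makes the direction and its scores nearly Gaussian given $X$, and Appendix E derives all three converses from that fact.

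## 4 Conclusion

For Haar whitened designs, the ceiling of zero-filled PLS-SVD can be removed precisely when at most about $D_x^2/2$ design entries are missing. With more missing entries, one scalar $t_*$ determines the best completion error, the best ceiling and the best threshold. None of the three has a computational gap.

## A Notation and cited results

Put $n=ND$ and $S=S_x$, and let $\Omega$ be the set of observed design positions. Unmarked norms are Euclidean or Frobenius, and $h$ is differential entropy. The matrices $G,G'$ are $N\times D$ with independent $\mathcal N(0,1/N)$ entries, and $W_t=U+\sqrt t\,G$. We use the following results.

**(T1) Concentration.** An $L$-Lipschitz function of independent Haar matrices in $SO(N)$ and $SO(D)$ and of $G$ is sub-Gaussian about its mean, with variance proxy $CL^2/N$ (Meckes, 2019, Ch. 5). A function of independent bits whose squared one-bit changes always sum to at most $v$ has variance proxy $v$ (Boucheron et al., 2013, Thm. 6.7).

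**(T2) Matrix Chernoff.** Suppose independent positive semidefinite $d\times d$ matrices have operator norms at most $L$ and their sum has mean $\nu I$. Then the sum dominates $\nu I/2$ with probability at least $1-de^{-\nu/8L}$ (Tropp, 2012).

**(T3) Information inequalities.** Consider the channel $\sqrt\gamma\,\mathbf x+\mathcal N(0,I_n)$, with any side information. Its mutual information $I$ and total minimum mean squared error $\mathsf m$ satisfy $I'=\mathsf m/2$ and $\mathsf m'=-\mathbb E\operatorname{tr}\mathrm{Cov}^2\le-\mathsf m^2/n$, where $\mathrm{Cov}$ is the posterior covariance (Guo et al., 2005; Payaró and Palomar, 2009).

Adding $\mathcal N(0,sI)$ to a vector of Fisher information $J$ raises its entropy by at most $sJ/2$ (Stam, 1959). If $\mathbb Q$ is Gaussian with covariance $\Sigma$, the squared Wasserstein distance from $\mathbb P$ to $\mathbb Q$ is at most $2\|\Sigma\|_{\rm op}\mathrm{KL}(\mathbb P\|\mathbb Q)$ (Talagrand, 1996).

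**(T4) Information plus noise.** Let $q=ct$ and $W=W_t$. For nonreal $\zeta$, let $z(\zeta)$ be the analytic solution of $x(z)=\zeta$ with $z\sim-q/\zeta$ at infinity. Then, in probability,

$$\tfrac1D\operatorname{tr}(\zeta-W^\top W)^{-1}\to\frac z{q(z-1)},\qquad \tfrac1D\operatorname{tr}U^\top W(\zeta-W^\top W)^{-1}\to-\frac zq,$$

$$\tfrac1D\operatorname{tr}U^\top(\zeta-WW^\top)^{-1}U\to\frac{(1-z)(q-z)}{q\zeta}.$$

See Dozier and Silverstein (2007) and Gjølbye et al. (2026, Apps. E.3 and G.2). We rescale their model to unit signal, and their branch coordinate is $-z$.

**(T5) Outliers.** Let $Q=S_y\odot Z/\sqrt{\rho_y}$. Let $A$ be deterministic with $N$ rows, $D$ or $N$ columns, and bounded operator norm. Let $a,e$ be bounded deterministic vectors. Put

$$R=(w-A^\top A)^{-1},\qquad T(w)=\frac wN\big(D_y+\operatorname{tr}A^\top AR\big).$$

Suppose $(N/D_y)\,a^\top Ra=1$, with $w-\|A\|_{\rm op}^2$ and $T'(w)$ above a positive constant. Then, with probability tending to one, the top singular value of $av_0^\top+A^\top Q/\sqrt N$ is separated from the others by a constant. Its singular vectors satisfy

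$$(e^\top\bar u)^2=\frac{wT'(w)}{T(w)}\frac{(e^\top Ra)^2}{\|Ra\|^2}+o_P(1),\qquad (v_0^\top\bar v)^2=\frac{T'(w)}{w\|Ra\|^2}+o_P(1).$$

This is the conditional outlier theorem of Gjølbye et al. (2026, App. F.6, with the remark in App. F.2), with its transforms written out.

## B The Gaussian channel

### B.1 Spectrum and risk

**Lemma B.1.** *For continuous $f$ and $W=W_t$, in probability,*

$$\begin{gathered}\tfrac1D\operatorname{tr}f(W^\top W)\to\int f(x)\,d\mu,\qquad \tfrac1D\operatorname{tr}U^\top Wf(W^\top W)\to\int f(x)\sqrt x\,g\,d\mu,\\ \tfrac1D\operatorname{tr}U^\top f(WW^\top)U\to\int f(x)\,p\,d\mu+(t-q)\ell f(0).\end{gathered}\tag{1}$$

*Proof.* The function $x$ has a pole at $0$ and zeros $q\ell<1<1/\ell$. Its three critical points are a minimum $x_+$ on the negative axis, a maximum $x_->0$ in $(q\ell,1)$, and a negative minimum in $(1,1/\ell)$. Since $x(z)=\zeta$ is cubic, $x_-<x_+$.

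Along the real axis, the branch $z(\zeta)$ is therefore real outside $[x_-,x_+]$ and nonreal inside. Inside, the cubic has one real root $w>1/\ell$. Its three roots have sum $\beta$ and product $q$, and $\prod(z_i-1)=\zeta$. Hence

$$z=\tfrac12\big(\beta-w\pm i\sigma(w)\big),\qquad |z-1|^2=\frac{x(w)}{w-1}.$$

Stieltjes inversion in (T4) gives the stated densities. The only pole is that of the third transform at $\zeta=0$. There $z=q\ell$, and the residue is $(1-q\ell)(1-\ell)=(t-q)\ell$. ∎

Taking $f=1$ and $f(x)=x$ in (1) gives

$$\int d\mu=\int\sqrt x\,g\,d\mu=1,\qquad \int p\,d\mu=1-(t-q)\ell,\qquad \int xp\,d\mu=1+q .$$

By Cauchy–Schwarz, $\kappa(t)\ge1/(1+q)$ and $\omega(t)\ge(1-(t-q)\ell)^2$. Also $\kappa(t),\omega(t)<1$, because $0<g^2<p<1$ and $q\ell<1$. Thus both functions are continuous at $0$. Finally, put

$$\chi=\int\frac{d\mu}w,\qquad m(q,t)=1-\int g^2d\mu=(t-q)\ell+q\chi,$$

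so that $m(ct,t)=t\phi(t)$.

**Lemma B.2.** *The minimum mean squared error of $U$ given $W_t$, divided by $D$, tends to $t\phi(t)$. It is approached by estimators $W_tf(W_t^\top W_t)$ with $f$ a polynomial.*

*Proof.* The posterior mean is the gradient at $W_t$ of the function $W\mapsto(t/N)\log\mathbb E_Ue^{N\langle W,U\rangle/t}$, which is convex and bi-orthogonally invariant. It therefore has the singular vectors of $W_t$, with coefficients $\gamma_i\in[-1,1]$ ordered like the singular values $s_i$. Write $\gamma_i=\gamma_N(s_i)$ with $\gamma_N$ monotone.

For odd polynomials $f$, the second limit in (1) holds in $L^1$. Conditioning on $W_t$ gives

$$\frac1D\sum_if(s_i)\gamma_N(s_i)\to\int f(\sqrt x)\,g\,d\mu .$$

Given any subsequence, pass to a further one on which these limits and the spectral distribution converge almost surely. By Helly's theorem, the $\gamma_N$ have pointwise limit points. Since $\mu$ has no atoms, the display identifies each limit point with $g$ almost everywhere.

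Hence $D^{-1}\sum\gamma_i^2\to\int g^2d\mu$, which gives the risk. The last claim follows from (1) by approximating $g/\sqrt x$ with polynomials in $x$. ∎

### B.2 Monotonicity and an entropy identity

Fix $t$ and take $q$ small. On an annulus $Cq<|z|\le1$, let $w(z)$ be the root near $\beta-z$ of

$$w+z+\tilde z=\beta,\qquad \tilde z=\frac q{wz}.$$

Write $[z^0]$ for the constant Laurent coefficient. For $f(w)=1/w$ or $\log w$,

$$q\int f\,d\mu=[z^0]\,\varpi(z)f(w(z)),\qquad \varpi=\frac{2z^3-\beta z^2+q}{1-z}=\frac{z(z-w)(z-\tilde z)}{1-z}.\tag{2}$$

Indeed, $[x_-,x_+]$ shrinks to $1+t$ as $q\to0$, and the root near $\beta$ is analytic in $\zeta$ near $1+t$. Integrate $f$ of that root against the first transform in (T4) along a small circle. The substitution $\zeta=x(z)$ reverses orientation and gives (2).

The integrals against $\mu$ are real analytic on $0<q<t$, because their endpoints are simple roots. So identities proved for small $q$ extend to this whole region.

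**Lemma B.3.** *The function $\phi$ is strictly decreasing, with $\phi(0+)=1-c/2$ and $\phi(\infty)=0$.*

*Proof.* The Catalan expansion of $1/w$ is

$$\frac1w=\sum_{i,k\ge0}d_{ik}\,q^iz^{k-i}\beta^{-2i-k-1},\qquad d_{ik}=\frac{(2i+k)!}{i!\,(i+1)!\,k!}.$$

Insert it in (2), with $d_{ik}=0$ for $k<0$. The coefficient of $q^i\beta^{-2i-k-1}$ in $\chi$ vanishes for $k>i$. For $k\le i$ it is

$$d_{ik}-d_{i+1,k-1}+2d_{i+1,k-2}=\frac{(2i+k)!\,(i-k+1)(i-k+2)}{(i+2)!\,(i+1)!\,k!}.$$

By the hook length formula, this counts the increasing lattice paths from the origin to $(i,i,k)$ within $\{n_1\ge n_2\ge n_3\}$.

Run independent Poisson counters $n_1,n_2,n_3$ at rates $q,1,1$, and stop at an independent exponential time of rate $t-q$. The series is the probability that $n_2$ overtakes $n_1$ before $n_3$ overtakes $n_2$ and before stopping. In particular it converges, and equals $\chi$, throughout $0<q<t$.

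Along $q=ct$, raising $t$ adds jumps to $n_1$ and brings the stopping time forward. Both changes shrink the event, so $\chi$ is nonincreasing. It tends to $1/2$ as $t\to0$ and to $0$ as $t\to\infty$. Finally, $y=1/\ell>1$ satisfies $t=y(y-1)/(y-c)$, so $\ell$ decreases strictly from $1$ to $0$. ∎

Define

$$\Lambda(q,t)=\frac qt\int\log\frac tw\,d\mu+\Big(1-\frac qt\Big)\log(t\ell),\qquad \mathcal E=q\partial_q+t\partial_t,\qquad \mathcal D=\partial_q+\partial_t .$$

As $t\to\infty$, both $w$ and $1/\ell$ are $t+O(1)$. Hence $\Lambda\to0$ uniformly in $q<t$.

**Lemma B.4.** *We have $t\,\mathcal E\Lambda=\mathcal D(qm)$.*

*Proof.* Differentiating the equation for $w(z)$ gives

$$(w-\tilde z)\,d\log w=dt-\tilde z\,d\log q+(\tilde z-z)\,d\log z .$$

Consequently

$$\mathcal E\log w+\mathcal D\frac qw=1-\frac{(1-z)(1-\tilde z)}{w-\tilde z}.\tag{3}$$

Also $(\mathcal E-1)\varpi=2z^2$ and $\mathcal D\varpi=1+z$. Substituting these relations and $q=wz\tilde z$ verifies

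$$(\mathcal E-1)(\varpi\log w)+\mathcal D\frac{\varpi q}w=\varpi+z\partial_z\Big[(z^2+q)\log w+\frac{z^2}2+(1+z)\frac qw\Big].$$

Take constant terms and use (2):

$$(\mathcal E-1)\Big(q\int\log w\,d\mu\Big)+\mathcal D(q^2\chi)=q .$$

At $z=1$ we have $w=1/\ell$, so (3) gives $-\mathcal E\log\ell+\mathcal D(q\ell)=1$. Now apply $\mathcal E-1$ to

$$-t\Lambda=q\int\log w\,d\mu-(t-q)\log\ell-t\log t .$$

The result is $-t\,\mathcal E\Lambda=-\mathcal D\big(q^2\chi+(t-q)q\ell\big)$. ∎

### B.3 Revealing some directions

For $\epsilon\in[0,1)$, let $V$ be an independent Haar $D\times\lfloor\epsilon D\rfloor$ frame. Put $\Pi=VV^\top$ and $B=UV$. Given $(V,B)$, the rest of $U$ is a Haar isometry from $V^\perp$ into $B^\perp$, and $(I-BB^\top)W_t(I-\Pi)$ is sufficient for it.

By Lemma B.2, the normalized risk given $(W_t,V,B)$ tends to

$$t\phi_\epsilon(t):=(1-\epsilon)\,m\big(ct(1-\epsilon),\,t(1-c\epsilon)\big).$$

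It is approached by polynomials in the observable matrices $W_t$, $\Pi$ and $U\Pi$. By Lemma B.3, $\phi_\epsilon<1$ is strictly decreasing.

Moreover, $-\partial_\epsilon(t\phi_\epsilon)$ is $\mathcal D(qm)$ at the displayed arguments. Integrating Lemma B.4 along rays therefore gives

$$\int_t^\infty(\phi-\phi_\epsilon)(\tau)\,\frac{d\tau}\tau=-\int_0^\epsilon(1-c\epsilon')\,\Lambda\big(ct(1-\epsilon'),t(1-c\epsilon')\big)\,d\epsilon' .\tag{4}$$

## C The completion algorithm

### C.1 State evolution

A *polynomial* is a fixed linear combination of products of the given matrices and their transposes, with matching sizes. Put $\Upsilon=(U,\Pi,G)$. For an $N\times D$ polynomial $P(\Upsilon,H)$, let $\partial P$ be its Jacobian in $H$, and put $\operatorname{div}P=\operatorname{tr}(\partial P)/n$.

Let $\xi=1-S/\rho$ entrywise, and let $\Xi$ be the operator of entrywise multiplication by $\xi$. Consider the iteration

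$$F_0=P_0(\Upsilon),\qquad H_k=\Xi F_{k-1},\qquad F_k=P_k(\Upsilon,H_k).$$

Define recursively

$$\tau_k=\frac{1-\rho}\rho\lim\frac1D\big\|P_{k-1}(\Upsilon,\sqrt{\tau_{k-1}}\,G')\big\|^2 .$$

**Lemma C.1.** *Suppose $\operatorname{div}P_k(\Upsilon,\sqrt{\tau_k}G')\to0$ for each $k\ge1$. Then each square polynomial has the same limiting normalized trace at $(\Upsilon,H_k)$ as at $(\Upsilon,\sqrt{\tau_k}G')$. Outside an exponentially unlikely event, $\|H_k\|_{\rm op}$ is bounded, and flipping $S_a$ changes $(F_k)_a$ by $o(N^{-1/2})$ in $L^2$.*

*Proof.* Here $O$ and $o$ hold in every fixed $L^p$. They are uniform in positions by row and column exchangeability. Write $\Delta_a$ for the change caused by flipping $S_a$.

*Step 1: bounds for a fixed mask.* Project $G$, and then each $H_k$ in turn, onto an operator-norm ball of large constant radius. These projections are 1-Lipschitz. All polynomials become Lipschitz functions of $\Upsilon$ with bounded operator norm, uniformly in $S$. Their Jacobians are bounded and Lipschitz in operator norm.

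The law of $\Upsilon$ is invariant under sign changes of rows and columns, and the iteration commutes with these changes. Hence every $N\times D$ iterate or polynomial has mean zero given $S$. So does each off-diagonal entry of a product of Jacobians and copies of $\Xi$, because some sign change distinguishes any two positions.

By (T1), each such entry is $O(N^{-1/2})$, and their maximum is $O(\sqrt{\log N/N})$. Applying (T1) to bilinear forms on nets bounds $\|\Xi F_{k-1}\|_{\rm op}$ with probability $1-e^{-N}$. We can thus choose the radii so that, outside an exponentially unlikely event, no projection is active for $S$ or for any one-entry flip of $S$.

*Step 2: linearization.* Put $\mathcal J_j=\partial P_j$ and $\mathcal T_{l,j}=\mathcal J_l\Xi\mathcal J_{l-1}\cdots\Xi\mathcal J_j$. Let $\gamma_{j,a}$ be $\Delta_a\xi_a$ times the value of $(F_{j-1})_a$ after the flip, so $\gamma_{j,a}=O(N^{-1/2})$. Taylor expansion and induction give, in Frobenius norm,

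$$\begin{aligned}\Delta_aF_k&=\sum_{1\le j\le k}\gamma_{j,a}\mathcal T_{k,j}e_a+O(N^{-1}),\\ \Delta_aH_k&=\gamma_{k,a}e_a+\sum_{1\le j<k}\gamma_{j,a}\Xi\mathcal T_{k-1,j}e_a+O(N^{-1}).\end{aligned}\tag{5}$$

For a square polynomial $A$, it follows that $\operatorname{diag}\Delta_aA=\sum_j\gamma_{j,a}\mathcal L_je_a+O(N^{-1})$. The maps $\mathcal L_j$ are bounded, do not depend on $a$, and have rank at most $N$. Thus $\sum_a\|\operatorname{diag}\Delta_aA\|^2=O(\log N)$. The Efron–Stein inequality and (T1) give $\sum_i\operatorname{Var}A_{ii}=O(\log N)$. By exchangeability, each diagonal entry of $A$ is within $o(1)$ of its normalized trace.

A Jacobian $\mathcal K=\partial P$ is a sum of maps $E\mapsto AEA'$ and $E\mapsto AE^\top A'$. Their diagonal entries at $a=(i,j)$ are $A_{ii}A'_{jj}$ and $A_{ij}A'_{ij}=O(N^{-1})$, respectively. Therefore

$$\mathcal K_{aa}=\operatorname{div}P+o(1).\tag{6}$$

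*Step 3: a perturbation does not return to its position.* We induct on $k$. Assume the lemma for earlier iterates, and assume $(\mathcal T_{l,j})_{aa}=o(1)$ for $j\le l<k$. Let $\mathcal K=\partial P(\Upsilon,H_k)$ and $\mathcal T=\mathcal T_{k-1,j}$. We claim that

$$d_a:=(\mathcal K\Xi\mathcal T)_{aa}=o(1).\tag{7}$$

With $\mathsf D=\operatorname{diag}(d)$, we have $\sum_ad_a^2=\sum_a\xi_a(\mathcal T\mathsf D\mathcal K)_{aa}$. Since $\xi_a$ is centered, it suffices to show $\Delta_a(\mathcal T\mathsf D\mathcal K)_{aa}=o(1)$.

Flipping $S_a$ changes each Jacobian by $O(N^{-1/2})$ in operator norm, and changes $\Xi$ by a bounded multiple of $e_ae_a^\top$. Telescoping the products gives

$$\|\Delta_a(e_a^\top\mathcal T)\|\le o(1)+C\sum_l|(\mathcal T_{k-1,l})_{aa}|,\qquad \|\Delta_a\mathsf D\|_{\rm op}\le o(1)+C\sum_{l<k}\max_{a'}|(\mathcal T_{l,j})_{aa'}| .$$

Both are $o(1)$, by the induction hypothesis on the diagonal and by Step 1 off it. This proves (7).

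*Step 4: integration by parts.* Write $F=F_{k-1}$. Equations (5)–(7) give

$$\Delta_aF_a=o(N^{-1/2}),\qquad \Delta_aP_a=(\Delta_a\xi_a)F_a\operatorname{div}P+o(N^{-1/2}).$$

Put $\Theta=D^{-1}\langle H_k,P\rangle-\tau_k\operatorname{div}P$. It is bounded, and $\Delta_a\Theta=o(1)$. Any function $f$ satisfies $\mathbb E\,\xi_af=\frac{1-\rho}\rho\,\mathbb E[\Delta_af/\Delta_a\xi_a]$. Apply this to $f=F_aP_a\Theta$ and sum over $a$:

$$\mathbb E\Big[\Theta\,\frac{\langle H_k,P\rangle}D\Big]=\frac{1-\rho}\rho\,\mathbb E\Big[\Theta\,\frac{\|F\|^2}D\operatorname{div}P\Big]+o(1)=\tau_k\,\mathbb E[\Theta\operatorname{div}P]+o(1).$$

Hence $\mathbb E\Theta^2\to0$.

The trace of any monomial containing $H_k$ has the form $\langle H_k,P\rangle$. Up to $O(1/N)$, $\operatorname{div}P$ is a sum of products of normalized traces with fewer factors $H_k$. So the relation $\Theta\to0$ determines all limiting traces recursively. The matrix $\sqrt{\tau_k}G'$ obeys the same recursion, by Gaussian integration by parts and concentration. The limits therefore agree.

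In particular $\operatorname{div}P_k\to0$. Now (6) and (7) with $P=P_k$ extend the induction hypothesis to $l=k$, and (5) gives the last assertion of the lemma. ∎

### C.2 The fixed point

For $s\ge0$, let $X^s=S\odot W_s$. Put $v(t)=t\phi_\epsilon(t)/(1-\phi_\epsilon(t))$. Let $t_{\epsilon,s}$ be the solution $t>s$ of

$$(1-\phi_\epsilon(t))(1-s/t)=1-\rho .\tag{8}$$

The left side is strictly increasing. A solution can fail to exist only when $s=0$, and then we set $t_{\epsilon,0}=0$. Thus $t_{0,0}=t_*$.

**Proposition C.2.**

1. *For some values $t>0$ arbitrarily close to $t_*$, an efficient procedure computes from $X$ a matrix $W$ satisfying (1) at level $t$.*
2. *For $s>0$, the minimum mean squared error of $\sqrt N\,U_a$, given $V$, $B$ and the other entries of $X^s$, has upper limit at most $v(t_{\epsilon,s})$.*

*Proof.* Start from $R_0=0$ and iterate

$$W^{(k)}=R_{k-1}+\frac1\rho\big(X^s-S\odot R_{k-1}\big),\qquad R_k=\frac{f_k(W^{(k)})-d_kW^{(k)}}{1-d_k}.$$

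Here $f_k$ is a polynomial denoiser from Appendix B.3 for the level $t_k=s+\tau_k$, and $d_k$ is its limiting divergence in that Gaussian channel. With $F_k=R_k-W_s$, we have $W^{(k)}=W_s+\Xi F_{k-1}$. So Lemma C.1 applies, and we may compute limits in the Gaussian channel.

There, integration by parts gives $D^{-1}\langle W_{t_k}-U,f_k\rangle\to t_kd_k$. For the posterior mean, the expectation of this inner product equals the normalized risk. Hence, as $f_k$ approaches the posterior mean, $d_k\to\phi_\epsilon(t_k)$. Expanding the square then shows that

$$v_k:=\lim_N D^{-1}\|R_k-U\|^2\quad\text{approaches}\quad\frac{t_k\phi_\epsilon-t_k\phi_\epsilon^2}{(1-\phi_\epsilon)^2}=v(t_k).$$

Since $R_k$ has vanishing divergence, $\langle R_k-U,G\rangle/D\to0$. Therefore $\|F_k\|^2/D\to v_k+s$, and

$$t_{k+1}=\frac{s+(1-\rho)v_k}\rho,\qquad v_0=1 .$$

By (T3), $1/v=1/(t\phi_\epsilon)-1/t$ is at least $1$ and nondecreasing in $1/t$. So the ideal recursion, with $v_k=v(t_k)$, is monotone and starts above its range. Its fixed-point equation is (8), so it decreases to $t_{\epsilon,s}$. By continuity, finitely many steps with accurate polynomials come arbitrarily close.

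Taking $\epsilon=s=0$ proves part 1. For part 2, estimate $U_a$ by $(R_k)_a$, computed with $S_a=0$ and truncated to $[-1,1]$. Exchangeability and the last assertion of Lemma C.1 bound its error by $(v_k+o(1))/N$. ∎

For $W$ from part 1, define

$$\hat U=W\,r(W^\top W),\qquad \Gamma=\gamma(WW^\top),\qquad \mathsf P=\hat U\hat U^\top+\frac DN\Gamma .$$

Here $r(x(w))=1/(w-1)$, $\gamma(x(w))=t/w$ and $\gamma(0)=t\ell$. Extend $r$ and $\gamma$ continuously so that $\hat U$, $\Gamma$ and $\Gamma^{-1}$ have bounded operator norms, locally uniformly in $t>0$. By (1), in probability,

$$\begin{gathered}\tfrac1D\|\hat U-U\|^2\to t\phi(t),\qquad \tfrac1N\log\det\Gamma\to\Lambda(ct,t),\qquad \tfrac1D\|\Gamma^{-1/2}(U-\hat U)\|^2\to1,\\ \tfrac1D\operatorname{tr}\hat U^\top\mathsf P^{-1}U,\ \ \tfrac1D\|\hat U^\top\mathsf P^{-1}U\|^2\to\kappa(t),\qquad \tfrac1D\operatorname{tr}U^\top\mathsf PU,\ \ \tfrac1D\operatorname{tr}\mathsf P^2\to\omega(t).\end{gathered}\tag{9}$$

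Since $u_0$ is uniform and independent of $(U,X)$, the corresponding quadratic forms at $u_0$ have the same limits.

## D The information in the masked design

### D.1 Noisy entries

**Lemma D.1.** *For $s>0$, the quantity $2I(U;X^s\mid V,B)/n$ tends to*

$$\min_{t>s}\Big\{\int_t^\infty\phi_\epsilon(\tau)\frac{d\tau}\tau+\rho\log\frac{\rho t}s+(1-\rho)\log\frac{(1-\rho)t}{t-s}\Big\},$$

*and the minimum is attained at $t_{\epsilon,s}$.*

*Proof.* Call the two quantities $I_N(\rho)$ and $\mathcal F(\rho)$. Differentiation in $t$ shows that the minimizer solves (8). The envelope theorem then gives

$$\mathcal F'(\rho)=\log\big(1+v(t_{\epsilon,s})/s\big).$$

As $\rho\to0$, we have $\rho t_{\epsilon,s}\in[s,s+1]$, so $\mathcal F\to0=I_N(0)$. As $\rho\to1$, we have $t_{\epsilon,s}\to s$, so $\mathcal F\to\int_s^\infty\phi_\epsilon\,d\tau/\tau$. By (T3), this last value is $\lim I_N(1)$.

The derivative $I_N'(\rho)$ is twice the conditional information supplied by one further noisy entry. The Gaussian entropy bound and Proposition C.2 give $\limsup I_N'\le\mathcal F'$, and $0\le I_N'\le\log(1+1/s)$. Integrating over $[0,\rho]$ gives the upper bound on $I_N(\rho)$. Integrating over $[\rho,1]$ gives the lower bound. ∎

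### D.2 Exact entries

Exact entries could carry much more information than entries with tiny noise. The next two lemmas exclude this when $\rho<1-c/2$, which we assume for the rest of this appendix.

Let $P_\Omega$ denote coordinate projection. For symmetric $D\times D$ matrices $L$, put $\mathcal A_UL=P_{\Omega^c}(UL)$.

**Lemma D.2.** *There is $c_0>0$ such that the least singular value of $\mathcal A_U$ is at least $2c_0$ with probability tending to one.*

*Proof.* Let $\mathcal QE=U\operatorname{sym}(U^\top E)$ be the orthogonal projection onto $\{UL:L=L^\top\}$. Its rank is $\nu n$ with $\nu\to c/2$. Write $\Omega=\Omega_1\cap\Omega_2$ with independent Bernoulli sets, where $\Omega_1$ has density $\rho_1\in(\rho,1-c/2)$.

Put $\mathcal B=\mathcal QP_{\Omega_1}\mathcal Q$ and $\mathcal G=\mathcal Q(I-\zeta\mathcal B)^{-1}$ for $|\zeta|\le1/10$. Let $\mathcal G^a$ be the same operator with $a$ removed from $\Omega_1$.

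Sign symmetry and (T1) give $\mathbb E_U|\mathcal G^a_{aa'}|^2\le C/N$ for $a'\ne a$ and every mask. Flipping $a'$ changes $\mathcal G^a_{aa}$ by at most $C|\mathcal G^a_{aa'}|^2$, and $\sum_{a'}|\mathcal G^a_{aa'}|^2\le C$. So the squared one-bit changes of $\mathbb E_U\mathcal G^a_{aa}$ sum to at most $C/N$. By (T1) and exchangeability,

$$\mathcal G^a_{aa}=y_N(\zeta)+O(N^{-1/2})$$

in every $L^p$, with $y_N$ deterministic. For $a\in\Omega_1$, we have $\mathcal G_{aa}=\mathcal G^a_{aa}/(1-\zeta\mathcal G^a_{aa})$.

The identity $\operatorname{tr}\mathcal G=\nu n+\zeta\sum_{a\in\Omega_1}\mathcal G_{aa}$ now shows that $y_N$ solves, up to $O(N^{-1/2})$,

$$(1-\rho_1)y+\rho_1(1-\zeta)\frac y{1-\zeta y}=\nu.\tag{10}$$

This is equivalent to $y=\nu+\zeta[(1-\rho_1)y^2+(\rho_1-\nu)y]$, which is a contraction on $|y|\le2$. So $y_N=y+O(N^{-1/2})$ for the exact solution $y$.

The discriminant of this quadratic is $(1-\lambda_-\zeta)(1-\lambda_+\zeta)$, where

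$$\lambda_\pm=\big(\sqrt{\rho_1(1-\nu)}\pm\sqrt{\nu(1-\rho_1)}\big)^2$$

stay bounded away from $1$. Thus $y$ is analytic for $|\zeta|<1/\lambda_+$. Because $\rho_1+\nu<1$, we have $y(1)=\nu/(1-\rho_1)$. By (10), $y/(1-\zeta y)$ is analytic on the same disc.

Fix $\lim\lambda_+<\lambda_1<\lambda_2<1$, and take $k=\lceil\sqrt{\log N}\rceil$. Cauchy's formula and a union bound give, with probability tending to one,

$$\max_a(\mathcal B^k)_{aa}\le C\lambda_1^k+10^kN^{-1/3}.$$

The spectral projection $\mathcal P$ of $\mathcal B$ onto $[\lambda_2,1]$ therefore has $\max_a\mathcal P_{aa}=o(1/\log N)$. By (T2), $\mathcal PP_{\Omega_2^c}\mathcal P\succeq c_1^2\mathcal P$ with probability tending to one, for a constant $c_1>0$. For $E=UL$ we conclude that

$$\|P_{\Omega^c}E\|\ge\max\Big\{\sqrt{1-\lambda_2}\,\|E-\mathcal PE\|,\ c_1\|\mathcal PE\|-\|E-\mathcal PE\|\Big\}\ge2c_0\|L\| .\qquad∎$$

**Lemma D.3.** *Let $\eta>0$, and let the noise in $W_\eta$ be independent of that in $X^s$. Then $\limsup_NI(W_\eta;X\mid X^s)/n\le C_\eta s$.*

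*Proof.* Condition on $\Omega$. Choose a Lipschitz cutoff $\psi(U)\in[0,1]$ that equals $1$ when the least singular value of $\mathcal A_U$ is at least $2c_0$ and vanishes when it is at most $c_0$. Given $U$, let $\iota$ be Bernoulli with mean $\psi(U)^2$.

Conditioning on $\iota$ costs at most $\log2$. The event $\iota=0$ has vanishing probability, and on it the information is at most $\frac n2\log(1+1/\eta)$. It remains to treat $\iota=1$.

For $e\in\mathbb R^\Omega$, define

$$L_e=(\mathcal A_U^*\mathcal A_U)^{-1}\operatorname{sym}(U^\top e),\qquad T_e=e-\mathcal A_UL_e .$$

Then $\operatorname{sym}(U^\top T_e)=0$, so $T_e$ is tangent to the manifold $\{U^\top U=I\}$. Also $P_\Omega T_e=e$ and $\|L_e\|+\|T_e\|\le C\|e\|$.

Let $\dot T_e$ be the derivative in an ambient direction $E$. It is supported on $\Omega^c$, it equals $-P_{\Omega^c}(EL_e)$ modulo the range of $\mathcal A_U$, and it satisfies $\mathcal A_U^*\dot T_e=-\operatorname{sym}(E^\top T_e)$. Hence

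$$\|\dot T_e\|\le\|EL_e\|+C\|E^\top T_e\| .$$

Summing squares over the coordinate directions $E$ gives at most $CN\|e\|^2$. The divergence of $T_e$ on the manifold is therefore at most $C\sqrt{nN}\,\|e\|$ in absolute value.

Given $W_\eta$ and $\iota=1$, the density of $U$ is $f\propto\psi^2e^{N\langle W_\eta,U\rangle/\eta}$. Integrate by parts along $T_e$. This shows that $U_\Omega$ has a score, whose component along $e$ is the conditional expectation of $\operatorname{div}T_e+\langle T_e,\nabla\log f\rangle$.

That expression is linear in $e$, and its squared norm as a functional is at most $C(nN+\|\nabla\log f\|^2)$. The weight $\psi^2$ cancels the singularity of $\|\nabla\log\psi\|^2$, and $\mathbb E\|W_\eta\|^2=(1+\eta)D$. So the expected Fisher information of $U_\Omega$, weighted by $\mathbb P(\iota=1)$, is at most $C_\eta nN$.

Finally, given $\iota=1$,

$$I(W_\eta;U_\Omega\mid X^s)=\big[h(U_\Omega)-h(X^s_\Omega)\big]+\big[h(X^s_\Omega\mid W_\eta)-h(U_\Omega\mid W_\eta)\big].$$

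The first bracket is nonpositive. The added noise has variance $s/N$, so by (T3) the second bracket contributes at most $C_\eta sn$. ∎

### D.3 The law of a single direction

Let $u\sim\mathcal N(0,I/D)$ have direction $u_0$ and independent length, so that $\mathbb E\|u-u_0\|^2\to0$. Put $\tilde b=b+\mathcal N(0,\eta I/N)$. Let $\mathbb P_X$ be the law of $(u,\tilde b)$ given $X$, and let $\mathbb Q_X$ be the Gaussian law

$$u\sim\mathcal N(0,I/D),\qquad \tilde b\mid u\sim\mathcal N(\hat Uu,\Gamma/N).$$

**Proposition D.4.** *The quantity $\delta(t,\eta)=\limsup_NN^{-1}\,\mathbb E\,\mathrm{KL}(\mathbb P_X\|\mathbb Q_X)$ tends to zero as $t\to t_*$ and $\eta\to0$.*

*Proof.* Put $k=\lfloor\epsilon D\rfloor$ and $\tilde B=W_\eta V$. Jointly with $X$, each pair of corresponding columns of $V$ and $\tilde B$ has the law of $(u_0,\tilde b)$. Subadditivity of entropy and data processing give

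$$k\,h(\tilde b\mid u_0,X)\ge h(\tilde B\mid V,X)\ge h(\tilde B\mid V)-I(B;X^s\mid V)-I(W_\eta;X\mid X^s).\tag{11}$$

The frame $B$ is Haar and independent of $V$. So $\tilde B$ is the channel of Appendix B with ratio $c\epsilon$, for which $\phi(\tau)\ge(1-c\epsilon)/(1+\tau)$. By (T3),

$$\frac{2h(\tilde B\mid V)}{Nk}\ge\log\frac{2\pi e\eta}N+(1-c\epsilon)\log\Big(1+\frac1\eta\Big)-o(1).$$

Next, $I(B;X^s\mid V)=I(U;X^s)-I(U;X^s\mid V,B)$. Apply Lemma D.1 to both terms, and bound the first minimum by its value at $t_{\epsilon,s}$:

$$\lim_N\frac{2I(B;X^s\mid V)}{Nk}\le\frac1\epsilon\int_{t_{\epsilon,s}}^\infty(\phi-\phi_\epsilon)(\tau)\frac{d\tau}\tau .$$

Let $s\to0$, which removes the last term of (11) by Lemma D.3. Then let $\epsilon\to0$. By (4), the last display tends to $-\Lambda(ct_*,t_*)$. Therefore

$$\frac2Nh(\tilde b\mid u_0,X)\ge\log\frac{2\pi e}N+\Lambda(ct_*,t_*)-o(1).$$

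On the other hand, $2/N$ times the cross-entropy with $\mathcal N(\hat Uu,\Gamma/N)$ is

$$\log\frac{2\pi}N+\frac{\mathbb E\log\det\Gamma}N+\mathbb E\big\|\Gamma^{-1/2}(\tilde b-\hat Uu)\big\|^2 .$$

By (9), this is at most $\log(2\pi e/N)+\Lambda(ct,t)+C\eta+o(1)$. Subtract the two bounds. ∎

## E Proofs of the theorems

The independent-entry bound $\|S_y-\rho_y\mathbf 1\mathbf 1^\top\|_{\rm op}=O_P(\sqrt N)$ and the bounds $\|b\|_\infty,\|v_0\|_\infty=O_P(\sqrt{\log N/N})$ give, in operator norm,

$$\frac Y{\sqrt{N\rho_y}}=\sqrt\lambda\,bv_0^\top+\frac Q{\sqrt N}+o_P(1).\tag{12}$$

### E.1 Completion

*Proof of Theorem 3.1.* By (9), $\sqrt N\,\hat U$ has limiting risk $t\phi(t)$. This tends to $\rho t_*$ as $t\to t_*$, which also settles the case $t_*=0$.

If $t_*>0$, apply the transport inequality in (T3) to the laws of $\tilde b$ given $(u,X)$. Their means are $\mathbb E[U\mid X]u_0$ and $\hat Uu$. Hence

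$$\limsup_N\frac1D\,\mathbb E\big\|\mathbb E[U\mid X]-\hat U\big\|^2\le C\delta(t,\eta),$$

and Proposition D.4 completes the proof. ∎

### E.2 The ceiling

*Proof of Theorem 3.2.* The last assertion follows from $\kappa(t)<1$ for $t>0$.

For part 1 we may assume $t_*>0$. Given $v_0$, the statistic $Y_\star v_0=\theta\sqrt N\,b+\mathcal N(0,I)$ is sufficient for $b$. So when $\eta\le\theta^{-2}$, every estimator is a randomized function of $(X,\tilde b)$.

Under $\mathbb Q_X$, the law of $u$ given $\tilde b$ is Gaussian, with mean $\hat U^\top\mathsf P^{-1}\tilde b$ and covariance at most $I/D$. By the chain rule and (T3), its expected squared Wasserstein distance from the true posterior is at most $C\delta(t,\eta)+o(1)$. Thus

$$\big(\mathbb ER_x^2\big)^{1/2}\le\Big(\mathbb E\|\hat U^\top\mathsf P^{-1}\tilde b\|^2+\frac1D\Big)^{1/2}+C\sqrt{\delta(t,\eta)}+o(1).$$

By (9), the expectation on the right is at most $\kappa(t)+C\eta+o(1)$. Let $t\to t_*$ and $\eta\to0$.

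For part 2, let $\hat b$ be the top left singular vector of $Y$. By (12) and singular-vector perturbation, $\hat b=\pm b+O(1/\theta)+o_P(1)$. Take $\hat u$ proportional to $\hat U^\top\mathsf P^{-1}\hat b$. By (9), $R_x^2=\kappa(t)+O_t(1/\theta)+o_P(1)$. Choose $t$ close to $t_*$. ∎

### E.3 The transition

*Proof of Theorem 3.3, part 1.* First suppose $t_*>0$. Fix $\lambda'>\lambda$ and $\omega'>\omega(t_*)$ with $\lambda'^2\alpha_x\alpha_y\omega'<1$.

Extend $\mathbb Q_X$ by drawing $v_0$ and generating $Y$ from $\tilde b$ in place of $b$. By convexity, the expected relative entropy of the true joint law with respect to this one is at most $N(\delta(t,\eta)+\theta^2\eta/2+o(1))$. Define

$$\mathcal S=\{R_x^2\ge\varepsilon\},\qquad \mathcal C=\big\{\tilde b^\top\mathsf P\tilde b\le\omega',\ \|\tilde b\|_\infty\le N^{-2/5},\ \|v_0\|_\infty\le N^{-2/5}\big\}.$$

By (9), the true probability of $\mathcal C$ tends to one when $t$ is near $t_*$ and $\eta$ is small.

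Let $\mathcal L$ be the likelihood ratio of $Y$ given $(\tilde b,v_0)$ against pure masked noise, and let $\mathbb E_0$ average over that noise. Primes on vectors, events and $\mathcal L$ denote an independent copy under $\mathbb Q_X$. On $\mathcal C\cap\mathcal C'$, Hoeffding's lemma gives

$$\mathbb E_0\mathcal L\mathcal L'=\prod_{i,j}\big(1-\rho_y+\rho_ye^{\theta^2N\tilde b_i\tilde b'_iv_{0j}v'_{0j}}\big)\le\exp\big(\lambda N\langle\tilde b,\tilde b'\rangle\langle v_0,v_0'\rangle+CN^{4/5}\big).$$

Integrating first over $\tilde b'\sim\mathcal N(0,\mathsf P/D)$ gives

$$\mathbb E\big[1_{\mathcal C}\,e^{\lambda'N\langle\tilde b,\tilde b'\rangle\langle v_0,v_0'\rangle}\big]\le\mathbb E\exp\Big(\frac{\lambda'^2N^2\omega'}{2D}\langle v_0,v_0'\rangle^2\Big)\le C.\tag{13}$$

The last step holds because the even moments of $\langle v_0,v_0'\rangle$ are at most those of $\mathcal N(0,1/D_y)$.

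For each integer $k\ge1$, we have $1_{\mathcal S}\le\varepsilon^{-k}\langle\hat u^{\otimes2k},u_0^{\otimes2k}\rangle$. Apply Cauchy–Schwarz, and then Hölder's inequality with (13):

$$\mathbb Q_X(\mathcal S\cap\mathcal C)^2\le\varepsilon^{-2k}\,\mathbb E\big[\langle u_0,u_0'\rangle^{2k}1_{\mathcal C\cap\mathcal C'}\,\mathbb E_0\mathcal L\mathcal L'\big]\le e^{o(N)}\Big(\frac{C_1k}{\varepsilon^2N}\Big)^k .$$

Take $k=\lfloor\varepsilon^2N/(eC_1)\rfloor$. Then $\mathbb Q_X(\mathcal S\cap\mathcal C)\le e^{-c_2N}$, with $c_2>0$ independent of $X$, $t$ and $\eta$.

The entropy inequality $\mathbb P(E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb Q(E))$ now gives

$$\limsup_N\mathbb P(\mathcal S)\le\frac{\delta(t,\eta)+\theta^2\eta/2}{c_2}.$$

Proposition D.4 makes the right side arbitrarily small.

If $t_*=0$, reveal $U$ and run the same argument under the true law, with $\tilde b=b$ and $\mathsf P=UU^\top$. Inequality (13) still holds, because $\mathbb Ee^{y\langle b,b'\rangle}\le e^{y^2/2D}$.

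*Part 2.* Choose $t$ near $t_*$ with $\lambda^2\alpha_x\alpha_y\omega(t)>1$. Put

$$K=\frac{\mathsf P}{\lambda\alpha_y\omega(t)},\qquad M=K(I+K)^{-1}.$$

Let $\bar u$ be the top left singular vector of $M^{1/2}Y$, and take $\hat u$ proportional to $\hat U^\top(I-M)M^{-1/2}\bar u$.

Condition on $(U,X,u_0)$. Use (12), and apply (T5) with

$$A=M^{1/2},\qquad a=\sqrt\lambda\,Ab,\qquad e=M^{-1/2}(I-M)\hat Uu_0 .$$

At $w=1$, the limits (9) give

$$\frac N{D_y}a^\top Ra=\frac N{D_y}\lambda\,b^\top Kb\to1,\qquad T'(1)=\frac{D_y-\operatorname{tr}K^2}N\to\frac1{\alpha_y}\Big(1-\frac1{\lambda^2\alpha_x\alpha_y\omega(t)}\Big)>0 .$$

The spectrum of $M$ stays in a compact subset of $(0,1)$. So the hypotheses of (T5) hold at some $w=1+o_P(1)$. At that point,

$$e^\top Ra=\sqrt\lambda\,u_0^\top\hat U^\top Uu_0+o_P(1)\to\sqrt\lambda\int g^2d\mu>0 .$$

Thus $(e^\top\bar u)^2$ is bounded below. The unnormalized estimator has bounded norm, so $R_x^2$ is bounded below as well.

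*Part 3.* Let $A$ be the polar factor of $W$, and apply PLS-SVD to $A^\top Y$. Since $A$ is a nearest column-orthogonal matrix to $W$, we have $\|A-U\|\le2\|W-U\|$. Hence

$$\|A^\top b-u_0\|\le\|(U-A)u_0\|\le2\sqrt t+o_P(1).$$

Apply (T5) with $A^\top A=I$, $a=\sqrt\lambda\,A^\top b$ and $e=u_0$. Here $t_*=0$, so $t$ can be taken arbitrarily small. Then $w$ approaches $1+\alpha_y\lambda$, and the formulas in (T5) approach the stated overlaps. ∎

## F Limitations

The results concern Haar designs with $\alpha_x>1$, uniformly distributed directions, and exact whitening before masking. The signal strength is fixed before $N\to\infty$, so the converse does not cover arbitrarily fast growth of $\theta$ with $N$. Completion means vanishing normalized squared error, and we do not prove exact recovery of every entry. We also do not determine the optimal overlap curve between the threshold and the high-signal limit.
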